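\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\hOm}{\hat{\mathbf{\Omega}}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Del}{\mathbf{\Delta}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\toP}{\stackrel{P}{\rightarrow}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{An Elementary Proof of BIC Consistency in Penalized Precision Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{ABSTRACT}
A theorem of Lian (2009) states that a penalized likelihood estimator of a precision matrix, tuned by the Bayesian information criterion (BIC), finds the true zero pattern with probability tending to one. We give a short proof. A single inequality shows both that the selected model contains the true one and that it is no larger. No submodel is fitted, and no empirical process theory or limiting distribution is used. The sparsity and root-$n$ consistency at a reference tuning parameter, which the original proof quotes from elsewhere, are derived as well. The result covers the SCAD penalty, its one-step version, and the adaptive Lasso with any consistent initial estimator. We also show that Lian's three displayed conditions, which are meant to guarantee the oracle property, do not suffice without a bound on the bias.\\

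\noindent\textbf{Keywords}: Adaptive Lasso; BIC; Deviance; Gaussian graphical model; SCAD penalty.

\section{INTRODUCTION}
The graph of a Gaussian vector is the pattern of nonzero entries in its precision matrix, and recovering it from data is the covariance selection problem of \cite{dempster72}. A common solution is to maximize a penalized likelihood. \cite{yuan07} used the Lasso penalty for this purpose, and \cite{fan09} used the smoothly clipped absolute deviation (SCAD) penalty of \cite{fan01} and the adaptive Lasso of \cite{zou06}. For a suitable sequence of tuning parameters the last two estimators have the oracle property. In particular, they are root-$n$ consistent and they find the true zeros.

In practice the tuning parameter is chosen from the data. For regression, \cite{wang07} proved that the choice made by BIC identifies the true model. Related results are due to \cite{wangleng07} and \cite{zhang10}. The usual proof compares every candidate with a reference tuning parameter that has the oracle property, and it treats under-fitted and over-fitted candidates separately.

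For precision matrices the result was obtained along these lines by \cite{lian09} and by \cite{gao09}. Lian introduces the maximum likelihood estimator of every submodel. Under-fitting is excluded by a Glivenko--Cantelli argument, and over-fitting by asymptotic normality, an empirical process lemma and Taylor expansions. Gao et al.\ use likelihood theory under misspecification and the chi-squared limit of the likelihood ratio, and they search over an interval that shrinks to zero. Both papers take the oracle property from \cite{fan09}. For growing dimension, which we do not consider, see \cite{foygel10} and \cite{gao12}.

The proof given here needs none of these tools. It looks at only two estimates, the reference one and the selected one. Up to a constant, BIC is the sum of two nonnegative terms, a deviance and a multiple of the model size. One upper bound on the sum bounds each term, and the two bounds together determine the selected model. What we need to know about the reference estimate follows from its first-order condition and a matrix identity. The only fact used about the data is that the sample covariance matrix is root-$n$ consistent.

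Several ingredients are borrowed. The reference sequence comes from \cite{wang07}. Measuring fit by a nonnegative discrepancy from the unpenalized estimate appears in \cite{wangleng07}. It also appears in \citet[Proposition 2]{shin26}, who require only one good point on the solution path but keep the division into under-fitted and over-fitted models. Pairing the first-order condition with the estimation error is the method of \cite{loh15}, and deducing sparsity by comparing the score with the slope of the penalty is due to \cite{fan01}. Our contribution is to reduce the whole argument to these few steps.

Section 2 states the theorem and discusses its hypotheses, Section 3 checks them for specific penalties, and Section 4 contains some remarks. The theorem is proved in Appendix A, and a counterexample for the Lasso is verified in Appendix B.

\section{PENALIZED LIKELIHOOD AND CONSISTENCY OF BIC}
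Let $\mathbf{x}_1,\ldots,\mathbf{x}_n$ be independent $N(\mathbf{0},\Sig_0)$ vectors, where the dimension $p$ and the positive definite matrix $\Sig_0$ are fixed. Put $\Om_0=\Sig_0^{-1}=(\omega^0_{ij})$ and $\bS=n^{-1}\sum_i\mathbf{x}_i\mathbf{x}_i^T$. We take $n>p$, so that $\bS$ is almost surely positive definite. For $\lambda\ge0$, the estimator $\hOm(\lambda)$ is a local or global maximizer of
\begin{equation}\label{obj}
\log\det\Om-\Tr(\bS\Om)-\sum_{i,j}p_{\lambda_{ij}}(|\omega_{ij}|)
\end{equation}
over positive definite matrices. Here $\lambda_{ij}=\lambda_{ji}$ is determined by $\lambda$ and possibly by the data. Each penalty vanishes at zero, is nondecreasing, and is differentiable on $(0,\infty)$. We also allow a linear penalty with infinite slope, which constrains its entry to be zero.

Let $\cS_\lambda$ and $\cS_T$ be the sets of positions $(i,j)$, $i\le j$, at which $\hOm(\lambda)$ and $\Om_0$ respectively are nonzero. The selected tuning parameter $\hat\lambda$ is any minimizer over $[0,\infty)$ of
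\[
BIC(\lambda)=-\log\det\hOm(\lambda)+\Tr(\bS\hOm(\lambda))+|\cS_\lambda|\frac{\log n}{n}.
\]
Leaving the diagonal out of the count changes this only by a constant.

The hypothesis of \citet[Appendix B]{lian09} is that the penalty is such that the estimator has the oracle property at a suitable sequence $\lambda_n$. Three conditions are displayed there for this purpose:
\begin{enumerate}
\item $p''_{\lambda_n}(|\omega^0_{ij}|)\to0$ whenever $\omega^0_{ij}\ne0$;
\item $\liminf_n\liminf_{t\to0^+}p'_{\lambda_n}(t)/\lambda_n>0$;
\item $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.
\end{enumerate}
They enter Lian's proof only through the oracle property. The list omits the bound
\begin{equation}\label{bias}
p'_{\lambda_n}(|\omega^0_{ij}|)=O(n^{-1/2})\quad\mbox{whenever }\omega^0_{ij}\ne0,
\end{equation}
on which root-$n$ consistency rests in \cite{fan01}. If Conditions 1--3 are taken as the only assumptions, the theorem is false, as Proposition~\ref{lasso} below shows. We therefore prove it under the oracle property, as it was intended, and also under explicit conditions on the penalty.

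Fix a sequence $\lambda_n$, and write $q_{ij}$ for the penalty on entry $(i,j)$ when $\lambda=\lambda_n$.

\medskip
\textit{Condition A}. If $\omega^0_{ij}\neq0$, then for all positive random $t_n\toP|\omega^0_{ij}|$,
\[
q'_{ij}(t_n)=O_P(n^{-1/2})+o_P(1)\,\bigl|t_n-|\omega^0_{ij}|\bigr|.
\]

\textit{Condition B}. If $\omega^0_{ij}=0$, then for every $M>0$,
\[
\inf_{0<t\le M/\sqrt n}\sqrt n\,q'_{ij}(t)\toP\infty.
\]

Condition A follows by the mean value theorem from (\ref{bias}) and Condition 1, when the latter is read uniformly near $|\omega^0_{ij}|$. Condition B follows from Conditions 2 and 3, when Condition 2 is read uniformly over $0<t\le M/\sqrt n$.

\begin{theorem}\label{main}
We have $\pr(\cS_{\hat\lambda}=\cS_T)\to1$ if some sequence $\lambda_n$ satisfies any one of the following.
\begin{enumerate}
\item[(a)] $\hOm(\lambda_n)-\Om_0=O_P(n^{-1/2})$ and $\pr(\cS_{\lambda_n}\subseteq\cS_T)\to1$.
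\item[(b)] Conditions A and B hold, and $\hOm(\lambda_n)$ is a consistent local maximizer of (\ref{obj}).
\item[(c)] Conditions A and B hold, $\sum_{i,j}q_{ij}(|\omega^0_{ij}|)\toP0$, and $\hOm(\lambda_n)$ is a global maximizer of (\ref{obj}).
\end{enumerate}
\end{theorem}

The oracle property implies (a), so this case contains Lian's theorem for every penalty with that property. Cases (b) and (c) remove the need to quote an oracle theorem.

\section{EXAMPLES}
In the first three examples we take global maximizers and verify (c). Thus BIC is consistent for each of them, whatever $\Om_0$ may be.

\medskip
\textit{SCAD}: For a constant $a>2$, the slope $p'_\lambda(t)$ equals $\lambda$ for $t\le\lambda$ and $(a\lambda-t)_+/(a-1)$ for $t>\lambda$. Take any $\lambda_n$ satisfying Condition 3. The slope vanishes beyond $a\lambda_n\to0$, which gives Condition A. For large $n$ it equals $\lambda_n$ on $(0,M/\sqrt n]$, which gives Condition B. Finally, $q_{ij}(t)\le\lambda_nt\to0$. By (b), consistent local maximizers are covered too.

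\medskip
\textit{Adaptive Lasso}: The penalty is $\lambda t/|\tilde\omega_{ij}|^\gamma$, where $\gamma>0$ and $\tilde\Om$ is any consistent symmetric estimator. Take $\lambda_n=n^{-1/2}$. Then $\sqrt n\,q'_{ij}=|\tilde\omega_{ij}|^{-\gamma}$ is $O_P(1)$ if $\omega^0_{ij}\neq0$, and tends to infinity in probability otherwise. All the requirements in (c) follow.

\medskip
\textit{One-step SCAD}: The penalty is $p'_\lambda(|\tilde\omega_{ij}|)\,t$, where $p'_\lambda$ is the SCAD slope and $\tilde\Om$ is a consistent symmetric estimator that does not depend on $\lambda$. Let $\lambda_n\to0$ so slowly that $\sqrt n\lambda_n\to\infty$ and $\pr(\max_{i,j}|\tilde\omega_{ij}-\omega^0_{ij}|\le\lambda_n)\to1$. With probability tending to one, $q'_{ij}=0$ if $\omega^0_{ij}\ne0$ and $q'_{ij}=\lambda_n$ otherwise. Again (c) follows.

\medskip
\textit{Lasso}: The penalty $\lambda t$ with $\lambda_n=n^{-1/4}$ satisfies Conditions 1--3, even in their uniform versions, but violates (\ref{bias}). \cite{meinshausen08} showed by an example with four variables that the Lasso can fail to recover the graph however it is tuned. When the diagonal is penalized, as in (\ref{obj}), three variables are enough.

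\begin{proposition}\label{lasso}
Let the observations be distributed as $(z_1+2z_2,\;z_2,\;z_3+2z_2)^T$, where $z_1,z_2,z_3$ are independent standard normal variables. For the Lasso penalty,
\[
\limsup_{n\to\infty}\,\pr(\cS_\lambda=\cS_T\mbox{ for some }\lambda\ge0)\le\frac12 .
\]
\end{proposition}

\section{CONCLUDING REMARKS}
The proof of Theorem~\ref{main} uses the selector only through $BIC(\hat\lambda)\le BIC(\lambda_n)$, so the search may run over any set containing $\lambda_n$. At other values of $\lambda$ the estimate need only be positive definite, so a poor local maximum there does no harm. The factor $\log n$ may be replaced by any $c_n\to\infty$ with $c_n/n\to0$. Normality may be replaced by finite fourth moments, if one works on the event that $\bS$ is invertible, whose probability tends to one.

\section*{APPENDIXES}
\subsection*{A. Proof of Theorem \ref{main}}
We write $\|\cdot\|$ for the Frobenius norm. Chebyshev's inequality gives $\bS-\Sig_0=O_P(n^{-1/2})$. For a positive definite $\Om$, let $t_1,\ldots,t_p$ be the eigenvalues of $\bS^{1/2}\Om\bS^{1/2}$, and define the deviance
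\[
D(\Om)=\Tr(\bS\Om)-\log\det(\bS\Om)-p=\sum_{k}(t_k-1-\log t_k)\ge0 .
\]
Any random positive definite matrices $\Om_n$ satisfy
\begin{align}
D(\Om_n)\toP0&\quad\Longrightarrow\quad\Om_n\toP\Om_0,\label{D1}\\
\Om_n-\Om_0=O_P(n^{-1/2})&\quad\Longrightarrow\quad D(\Om_n)=O_P(n^{-1}).\label{D2}
\end{align}
For (\ref{D1}), note that $t-1-\log t$ is bounded away from zero outside each neighborhood of $1$, so that $\bS^{1/2}\Om_n\bS^{1/2}\toP\mathbf{I}$. For (\ref{D2}), the inequality $-\log t\le t^{-1}-1$ gives
\[
D(\Om_n)\le\sum_k(t_k+t_k^{-1}-2)=\Tr\{(\Om_n-\bS^{-1})(\bS-\Om_n^{-1})\},
\]
and both factors are $O_P(n^{-1/2})$ because inversion is locally Lipschitz.

\medskip
\textit{Proof under (a)}: Put $\epsilon_n=(\log n)/n$. Up to a term free of $\lambda$, $BIC(\lambda)$ equals $D(\hOm(\lambda))+\epsilon_n|\cS_\lambda|$. By (a) and (\ref{D2}), with probability tending to one,
\begin{equation}\label{key}
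D(\hOm(\hat\lambda))+\epsilon_n|\cS_{\hat\lambda}|\;\le\;D(\hOm(\lambda_n))+\epsilon_n|\cS_{\lambda_n}|\;<\;\epsilon_n(1+|\cS_T|).
\end{equation}
Both terms on the left are nonnegative. Dropping the first gives $|\cS_{\hat\lambda}|\le|\cS_T|$, since these numbers are integers. Dropping the second gives $D(\hOm(\hat\lambda))\toP0$. By (\ref{D1}), $\hOm(\hat\lambda)$ is then consistent, so $\cS_{\hat\lambda}\supseteq\cS_T$ with probability tending to one. A set that contains $\cS_T$ and has at most $|\cS_T|$ elements equals $\cS_T$.

\medskip
\textit{Proof that (b) implies (a)}: Write $\Om=(\omega_{ij})=\hOm(\lambda_n)$, $\Del=\Om-\Om_0$ and $\bG=(g_{ij})=\Om^{-1}-\bS$, so that
\begin{equation}\label{id}
\Om^{-1}\Del\Sig_0=\Sig_0-\bS-\bG .
\end{equation}
Differentiating (\ref{obj}) in a nonzero entry $\omega_{ij}=\omega_{ji}$ gives
\begin{equation}\label{foc}
g_{ij}=q'_{ij}(|\omega_{ij}|)\sgn(\omega_{ij})\quad\mbox{whenever }\omega_{ij}\neq0 .
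\end{equation}
If $\omega^0_{ij}=0$, it follows that $g_{ij}\Delta_{ij}=g_{ij}\omega_{ij}\ge0$. If $\omega^0_{ij}\ne0$, then by consistency (\ref{foc}) applies with probability tending to one, and Condition A gives $|g_{ij}|\le O_P(n^{-1/2})+o_P(1)\|\Del\|$. Multiplying (\ref{id}) by $\Del$ and taking traces, we obtain
\[
\frac{\|\Del\|^2}{\|\Om\|\,\|\Om_0\|}\le\Tr(\Om^{-1}\Del\Sig_0\Del)\le\bigl\{O_P(n^{-1/2})+o_P(1)\|\Del\|\bigr\}\|\Del\| .
\]
The first inequality holds because the eigenvalues of $\Om^{-1}$ and $\Sig_0$ are at least $1/\|\Om\|$ and $1/\|\Om_0\|$ respectively. Since $\|\Om\|=O_P(1)$, we conclude that $\Del=O_P(n^{-1/2})$, and then $\bG=O_P(n^{-1/2})$ by (\ref{id}).

Now let $\omega^0_{ij}=0$. By (\ref{foc}), for every $M>0$,
\[
\pr(\omega_{ij}\ne0)\le\pr\Bigl(\|\Del\|+\|\bG\|>\frac{M}{\sqrt n}\Bigr)+\pr\Bigl(\inf_{0<t\le M/\sqrt n}\sqrt n\,q'_{ij}(t)\le M\Bigr).
\]
Let $n\to\infty$, using Condition B, and then let $M\to\infty$. This gives $\pr(\omega_{ij}\neq0)\to0$, and (a) follows.

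\medskip
\textit{Proof that (c) implies (b)}: The value of (\ref{obj}) at $\hOm(\lambda_n)$ is at least its value at $\Om_0$, and the penalty is nonnegative. Hence, by (\ref{D2}) and (c),
\[
D(\hOm(\lambda_n))\le D(\Om_0)+\sum_{i,j}q_{ij}(|\omega^0_{ij}|)\toP0 ,
\]
and $\hOm(\lambda_n)$ is consistent by (\ref{D1}). \hfill$\Box$

\subsection*{B. Proof of Proposition \ref{lasso}}
In this example
\[
\Sig_0=\begin{pmatrix}5&2&4\\2&1&2\\4&2&5\end{pmatrix},\qquad
\Om_0=\begin{pmatrix}1&-2&0\\-2&9&-2\\0&-2&1\end{pmatrix}.
\]
With probability tending to one, the entries of $\bS$ satisfy $s_{12}>0$, $s_{23}>0$ and $s_{13}>s_{22}$. Suppose that this happens and that $\cS_\lambda=\cS_T$ for some $\lambda\ge0$. Write $\Om=\hOm(\lambda)$ and $\mathbf{W}=\Om^{-1}$. The first-order conditions say that $|w_{ij}-s_{ij}|\le\lambda$ for all $i,j$, and that $w_{ij}=s_{ij}+\lambda\sgn(\omega_{ij})$ when $\omega_{ij}\neq0$. In particular $w_{22}=s_{22}+\lambda$ and $w_{13}\ge s_{13}-\lambda$.

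Since $\omega_{13}=0$, the first row of $\Om\mathbf{W}=\mathbf{I}$ gives
\[
\omega_{11}w_{12}+\omega_{12}w_{22}=0,\qquad\omega_{11}w_{13}+\omega_{12}w_{23}=0 .
\]
Thus $w_{12}w_{23}=w_{13}w_{22}$, and $w_{12}$ and $\omega_{12}$ have opposite signs. If $\omega_{12}$ were positive, $w_{12}=s_{12}+\lambda$ would be positive too. So $\omega_{12}<0$ and $w_{12}=s_{12}-\lambda>0$. In the same way $w_{23}=s_{23}-\lambda>0$. Therefore
\begin{align*}
s_{12}s_{23}=(w_{12}+\lambda)(w_{23}+\lambda)&\ge w_{13}w_{22}+\lambda^2\\
&\ge(s_{13}-\lambda)(s_{22}+\lambda)+\lambda^2\ge s_{13}s_{22}.
\end{align*}

It remains to show that $\pr(s_{12}s_{23}\ge s_{13}s_{22})=1/2$. Let $\mathbf{z}_k\in\mathbb{R}^n$ hold the $n$ sampled values of $z_k$, and let $\mathbf{\Pi}$ be the projection onto the orthogonal complement of $\mathbf{z}_2$. Then $s_{13}-s_{12}s_{23}/s_{22}=\mathbf{z}_1^T\mathbf{\Pi}\mathbf{z}_3/n$. Given $\mathbf{z}_2$ and $\mathbf{z}_3$, this is a centered normal variable whose variance is almost surely positive. \hfill$\Box$

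\end{document}
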